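\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\sib}{\mathrm{sib}}
\newcommand{\ean}{\mathrm{an}_{\mathrm{sib}}}
\newcommand{\BP}{\mathrm{BP}}
\newcommand{\orc}{\mathrm{or}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Can Backpropagation Be Beaten Without an Oracle?\\ The Exact Gain of Learned Synthetic Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a local sufficiency condition, synthetic gradients supplied by an oracle never have a larger mean squared error than backpropagation. We remove the oracle. On any layered computational graph, assuming only finite second moments, we construct a synthetic gradient that is fitted on the batch itself, is exactly unbiased, and is no worse than backpropagation at every sample size. We compute its limiting error at each distribution and prove a matching lower bound for all local estimators with these guarantees. For finite-dimensional predictors, a condition on the Jacobians decides whether the learned rule gains whenever the oracle does. When the law of the forward pass is known, we also determine the optimal error ratio to backpropagation over the whole graph.
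\end{abstract}

\section{Introduction}

Backpropagation (BP) computes the exact gradient of each sample, but a batch average of exact gradients need not be the best estimate of their mean. Synthetic gradients \cite{jaderberg} replace the feedback arriving at a node by a prediction made from local observations, and a prediction can be less noisy than the feedback.

Zhang, Tang and Koyejo \cite{ztk} made this precise. Their condition $(B)$ says that a node's observation determines the conditional mean of its feedback. Their main result \cite[Theorem 2]{ztk} shows that, under $(B)$, synthetic gradients have mean squared error (MSE) at most that of BP. The inequality is strict at some node when there is a non-degenerate source of uncertainty, which is their condition $(A)$.

That theorem takes the true conditional mean gradients as given, although they contain the very information one is trying to estimate. The same authors allow an approximate predictor in their Theorem 3, but do not charge for the data needed to fit it. They analyze a learned predictor in one tabular example with independent noise. The difference matters: under their hypotheses, a least-squares predictor can be arbitrarily worse than BP (Section~\ref{sec:motivation}). We therefore ask:
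\begin{center}
\emph{How much of the oracle's advantage survives when the predictor is learned from the same samples?}
\end{center}

\textbf{We obtain the following answers.} Write the MSE of BP on $n$ samples as $(\nu^2+\sigma^2)/n$, where $\nu^2/n$ is the MSE of the oracle.

Theorem~\ref{thm:upper} proves the inequality of \cite[Theorem 2]{ztk} for a learned predictor, for every $n$ and with no added assumption. The MSE of the learned rule is $(\nu^2+V+o(1))/n$, where $V\in[0,\sigma^2]$ is given by a convex program. Theorem~\ref{thm:lower} shows that $V$ is optimal at each distribution: every unbiased local estimator that is never worse than BP has MSE at least $(\nu^2+V)/n$.

Theorem~\ref{thm:condition} treats finite-dimensional predictors. The largest value of $V/\sigma^2$ is $\gamma^2$, for a coherence $\gamma$ that does not depend on the feedback. A condition $(C)$ on the Jacobians is necessary and sufficient for $\gamma<1$. Theorem~\ref{thm:global} allows the estimator to know the law of the forward pass and to use $(B)$ at all nodes. The optimal ratio of its MSE to that of BP is again a squared coherence.

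Section~\ref{sec:example} shows that $(C)$ holds in ordinary networks whose first layer is narrower than the input. It also shows that an exponential gain in the expert network of \cite{ztk} persists under arbitrary correlated noise. The appendix contains related work and all proofs.

\section{Reweighted Feedback on Computational Graphs}\label{sec:motivation}

We first show why least squares is not enough. Let the input $x$ be uniform on $\{0,1\}$. A hidden node outputs $\theta x$ at $\theta=0$, and a terminal node copies this output. The terminal feedback $y$ has conditional mean zero, with variance $1$ if $x=1$ and variance $R$ if $x=0$. Conditions $(A)$ and $(B)$ hold. The oracle has no error, and BP, which averages $x_iy_i$, has MSE $1/(2n)$. The terminal node sees a constant, so its least-squares predictor is $\bar y$ and the gradient estimate is $\bar x\bar y$. For each $n\ge2$, the MSE of this estimate tends to infinity with $R$. Pooling has let in noise that the Jacobian used to block.

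A different average avoids this. Suppose a node has one scalar child, so that sample $i$ contributes $M_iy_i$, with a Jacobian vector $M_i$ and scalar feedback $y_i$. Among the samples on which the child makes the same observation, predict
\[
\hat h=\frac{\sum_i\|M_i\|y_i}{\sum_i\|M_i\|}.
\qquad\text{Then}\qquad
\sum_iM_i\hat h=\sum_i c\,\|M_i\|y_i,\quad c:=\frac{\sum_iM_i}{\sum_i\|M_i\|}.
\]
If the $y_i$ have a common mean, the mean of the estimate is unchanged. Its conditional variance is multiplied by $\|c\|^2\le1$, whatever the individual variances are. The gain comes from Jacobians that point in different directions while the child cannot tell the samples apart. The next section extends this idea to arbitrary graphs.

\section{Problem Formulation: Local Predictors and Balanced Weights}\label{sec:setup}

We use the model of \cite{ztk}. In a layered directed acyclic graph, each non-input node $u$ computes $x_u=f_u(z_u;\theta_u)$. Its observation $z_u$ consists of its parents' activations and optional auxiliary noise. Terminal nodes receive feedback vectors, and BP sets
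\[
g_u=\sum_{w\in\ch(u)}J_u^wg_w,\qquad g_u^\theta=J_u^\theta g_u,\qquad
J_u^w=\Big(\frac{\partial x_w}{\partial x_u}\Big)^{\!\top},\quad
J_u^\theta=\Big(\frac{\partial x_u}{\partial\theta_u}\Big)^{\!\top}.
\]
Thus $J_u^w$ is a known function of $z_w$, and $J_u^\theta$ of $z_u$. All variables are Euclidean and all gradients have finite second moments. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, and $M^+$ for the pseudoinverse.

Let $\sib(u)$ be the set of nodes sharing a parent with $u$, including $u$. The extended ancestor set $\ean(u)$ is empty for an input node. Otherwise it is the union of $\sib(u)$ and the sets $\ean(u')$ over all parents $u'$ of nodes in $\sib(u)$.

\begin{definition}[\textbf{Condition $(B)$} \cite{ztk}]
For each non-input node $u$ and each $U\subseteq\ean(u)$, we have $\E[g_u\mid z_u,(z_{u'})_{u'\in U}]=\E[g_u\mid z_u]$ almost surely.
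\end{definition}

At terminal nodes, synthetic gradients and BP coincide. Fix a node $v$ that is neither input nor terminal, with $\theta_v\in\R^p$, and put
\[
\omega=\big(z_v,(z_w)_{w\in\ch(v)}\big),\qquad
y=(g_w)_{w\in\ch(v)}\in\R^q,\qquad
g:=g_v^\theta=M(\omega)y .
\]
Here $M$ has blocks $J_v^\theta J_v^w$, and $\omega$ ranges over a Borel set $\Omega$. We estimate $\psi=\E g$ from $n$ i.i.d.\ samples. The MSE of an estimator $T$ is $\Delta^2(T)=\E\|T-\psi\|^2$.

Each child $w$ has a linear space $\cH_w$ of Borel predictors. \emph{The default is the space of all Borel functions.} Let
\[
\cH=\{\omega\mapsto(h_w(z_w))_{w\in\ch(v)}:h_w\in\cH_w\},\qquad \cA=\{Mh:h\in\cH\}.
\]
For measurability, we require that $\cH_w$ have a countable subfamily whose span matches any member of $\cH_w$ on any finite set. This is true of finite-dimensional spaces, and of the default space by polynomial interpolation.

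\begin{definition}[\textbf{Local Model}]
$\cP$ is the set of all laws of $(\omega,y)$ on $\Omega\times\R^q$ such that $\E\|y\|^2+\E\|g\|^2<\infty$ and $\E[y\mid\omega]=h(\omega)$ almost surely for some $h\in\cH$.
\end{definition}

The model puts no restriction on the conditional covariance of the feedback. Define
\[
a(\omega)=\E[g\mid\omega],\quad \Sigma(\omega)=\Cov(g\mid\omega),\quad
\nu^2=\E\|a(\omega)-\psi\|^2,\quad \sigma^2=\E\tr\Sigma(\omega).
\]
Under $(B)$, the oracle of \cite{ztk} uses the predictors $\E[g_w\mid z_w]$ \cite[Lemma 2]{ztk}.

\begin{lemma}\label{lem:basic}
Under $(B)$, the law of $(\omega,y)$ lies in $\cP$ whenever each $\cH_w$ contains $\E[g_w\mid z_w]$, and in particular for the default spaces. The oracle estimator is $\psi_\orc=\frac1n\sum_ia(\omega_i)$, and
\[
\Delta^2(\psi_\orc)=\nu^2/n,\qquad \Delta^2_\BP=(\nu^2+\sigma^2)/n .
\]
\end{lemma}

The role of $(A)$ and the non-degeneracy assumption in \cite{ztk} is to ensure that $\sigma^2>0$ at some node.

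\begin{definition}[\textbf{Balanced Contractions}]\label{def:V}
Matrices $K_1,\dots,K_n\in\R^{p\times p}$ are balanced contractions for $\omega_1,\dots,\omega_n$ if
\[
\|K_i\|\le1\ \text{ for all } i,\qquad
\sum_iK_ib(\omega_i)=\sum_ib(\omega_i)\ \text{ for all } b\in\cA .
\]
Minimizing over such matrices, set
\[
V_n=\E\min\frac1n\sum_i\tr\big(K_i\Sigma(\omega_i)K_i^\top\big),\qquad V=\lim_{n\to\infty}V_n .
\]
\end{definition}

The choice $K_i=I$ is always feasible, so $V_n\le\sigma^2$. Concatenating two batches shows that $nV_n$ is subadditive, so the limit exists.

\begin{definition}[\textbf{Learned Synthetic Gradient}]\label{def:est}
Let $m=\lfloor\sqrt n\rfloor$.
\begin{enumerate}
\item Let $\hat\Sigma(\omega)$ be the empirical covariance of the $g_i$ over the $\lceil\sqrt m\rceil$ nearest neighbors of $\omega$ among $\omega_1,\dots,\omega_m$. Tied points share their weight equally.
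\item Set $K_i=I$ for $i\le m$. Choose balanced contractions $(K_i)_{i>m}$ for $(\omega_i)_{i>m}$ that minimize $\sum_{i>m}\tr(K_i\hat\Sigma(\omega_i)K_i^\top)$.
\item Choose $\hat h\in\cH$ to minimize $\|\sum_{i\le n}M(\omega_i)\hat h(\omega_i)-\sum_{i\le n}K_ig_i\|$, and return
\[
\hat\psi=\frac1n\sum_{i=1}^nJ^\theta_{v,i}\sum_{w\in\ch(v)}J^w_{v,i}\,\hat h_w(z_{w,i}).
\]
\end{enumerate}
\end{definition}

This is the propagation rule of \cite{ztk} with all mixing weights zero and with $\hat h$ in place of the oracle. It uses the same $n$ samples as BP.

\section{Conditions for a Learned Synthetic Gradient to Beat Backpropagation}

\subsection{Exact Comparison Under Local Sufficiency}

We begin with the guarantee for the learned rule.

\begin{theorem}\label{thm:upper}
For every law in $\cP$ and every $n\ge1$,
\[
\E[\hat\psi\mid\omega_1,\dots,\omega_n]=\psi_\orc
\qquad\text{and}\qquad \Delta^2(\hat\psi)\le\Delta^2_\BP .
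\]
Moreover, $n\Delta^2(\hat\psi)\to\nu^2+V$. With the default predictor spaces, these statements hold at every hidden node of every network satisfying $(B)$.
\end{theorem}

The converse covers arbitrary functions of the local data. They need not be linear, be empirical means, or use a predictor.

\begin{theorem}\label{thm:lower}
Fix $n\ge1$. Let $T$ be a Borel function of $(\omega_i,y_i)_{i\le n}$ that is unbiased and satisfies $\Delta^2(T)\le\Delta^2_\BP$ under every law in $\cP$. Then, under every law in $\cP$,
\[
\Delta^2(T)\ge(\nu^2+V)/n .
\]
\end{theorem}

The oracle thus removes $\sigma^2$ from the per-sample error, and the part that can be learned with the same guarantees is exactly $\sigma^2-V$. One estimator attains this gain asymptotically at all laws at once. Within the class of Theorem~\ref{thm:lower}, BP is optimal at a given law for all $n$ if and only if $V=\sigma^2$.

The learnable gain can vanish. Suppose the spaces $\cH_w$ are the default ones and every $z_w$ is atomless. The observed values of $z_w$ are then distinct, so balance forces $K_iM(\omega_i)=M(\omega_i)$ and $V=\sigma^2$. Some sharing between samples is needed, through repeated observations or through a smaller predictor space.

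\subsection{A Condition on the Jacobians}

Let $\mu$ be the law of $\omega$. Let $\cA^p$ be the space of $p\times p$ matrix functions whose columns lie in $\cA$.

\begin{definition}[\textbf{Coherence and Condition $(C)$}]\label{def:gamma}
For a linear space $\cA$ of $\mu$-integrable functions, let
\[
\gamma=\sup\Big\{\frac{\E\tr G(\omega)}{\E\|G(\omega)\|_*}:\ G\in\cA^p,\ \E\|G(\omega)\|_*>0\Big\}\in[0,1],
\]
with $\sup\varnothing=0$. Condition $(C)$ holds if every $G\in\cA^p$ that is almost surely symmetric and positive semidefinite is almost surely zero.
\end{definition}

Neither $\gamma$ nor $(C)$ involves the feedback. The next theorem covers tabular predictors and linear predictors on fixed features.

\begin{theorem}\label{thm:condition}
Fix $\mu$. Suppose $\cH$ is finite-dimensional and $h,Mh\in L^2(\mu)$ for all $h\in\cH$. Consider the laws in $\cP$ under which $\omega\sim\mu$.
\begin{enumerate}
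\item[(a)] $V$ is the infimum of $\E\tr(K(\omega)\Sigma(\omega)K(\omega)^\top)$ over Borel $K$ with $\|K(\omega)\|\le1$ and $\E[Kb]=\E b$ for all $b\in\cA$.
\item[(b)] Every such law has $V\le\gamma^2\sigma^2$, and no smaller nonnegative constant has this property.
\item[(c)] If $(C)$ holds, then $\gamma<1$. Let $\hat\psi'$ be given by step 3 of Definition~\ref{def:est}, using balanced contractions for the whole batch that minimize $\max_i\|K_i\|$. It is unbiased and never worse than BP. There is an $n_0$, depending only on $\mu$ and $\cA$, such that $\Delta^2(\hat\psi')<\Delta^2_\BP$ whenever $n\ge n_0$ and $\sigma^2>0$.
\item[(d)] If $(C)$ fails, some such law has $\nu^2=0$ and $V=\sigma^2>0$.
\end{enumerate}
\end{theorem}

Under $(C)$, the strict inequality of \cite[Theorem 2]{ztk} therefore also holds without the oracle. When $(C)$ fails, there is a law at which the oracle has zero error and yet BP is optimal in the sense of Theorem~\ref{thm:lower}.

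\subsection{Comparison Under Stronger and Weaker Knowledge}

A learner that knows the law of the whole forward pass $\bar\omega=(z_u)_u$ can also use the constraints that $(B)$ imposes far from $v$. Fix the network and this law. Let $\cF$ be the set of conditional laws of the terminal feedback under which $(B)$ holds at every node and all gradients have finite second moments. The functions $\E[g\mid\bar\omega]$ arising from $\cF$ form a linear space $\bar\cA$. Let $\bar\gamma$ be its coherence. No dimension restriction is imposed here.

\begin{theorem}\label{thm:global}
Allow estimators to use the full forward passes, the terminal feedback, and the law of $\bar\omega$.
\begin{enumerate}
\item[(a)] There is a matrix function $K$ such that $T=\frac1n\sum_iK(\bar\omega_i)g_i$ is unbiased and $\Delta^2(T)\le\bar\gamma^2\Delta^2_\BP$, for all $n\ge1$ and all laws in $\cF$.
\item[(b)] If estimators $T_n$, possibly biased, satisfy $\Delta^2(T_n)\le r_n\Delta^2_\BP$ throughout $\cF$ with $r_n\ge0$, then $\liminf_nr_n\ge\bar\gamma^2$. For an unbiased estimator, $r_n\ge\bar\gamma^2$ at each single $n$.
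\end{enumerate}
\end{theorem}

Part (a) does not require $(A)$. This is consistent with \cite[Theorem 1]{ztk}, which concerns estimators that are unbiased conditionally on $z_v$.

In the other direction, the learned rule is stable when $(B)$ fails or the predictor spaces are too small.

\begin{proposition}\label{prop:robust}
Take any law with $\E\|g\|^2<\infty$, and let $\beta^2=\inf_{b\in\cA}\E\|a(\omega)-b(\omega)\|^2$. There are numbers $U_n\le\sigma^2$ with $\limsup_nU_n\le V$ such that
\[
\Delta(\hat\psi)\le\sqrt{(\nu^2+U_n)/n}+2\beta .
\]
\end{proposition}

Suppose the identity in $(B)$ holds up to an error $\epsilon$ and all Jacobians have norm at most $J$, as in \cite[Theorem 3]{ztk}. With the default spaces, the choice $h_w=\E[g_w\mid z_w]$ gives $\beta\le J^2|\ch(v)|\epsilon$. This penalty has no term for predictor error and does not accumulate with depth.

\section{Examples: Narrow Layers and Expert Networks}\label{sec:example}

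Condition $(C)$ holds for standard neurons.

\begin{proposition}\label{prop:mlp}
Let the input $x\in\R^d$ have a density. Suppose the first layer consists of fewer than $d$ neurons $\phi(w_j^\top x+c_j)$, each with parameter $(w_j,c_j)$. Later nodes are arbitrary, with auxiliary noise independent of $x$. Then $(C)$ holds at every first-layer neuron, for all predictor spaces as in Theorem~\ref{thm:condition}.
\end{proposition}

Next consider the expert network of \cite[Section 5]{ztk}, parameterized directly by its features. The input $r$ is uniform on $\{\pm1\}^d$. The target node has one parameter block $\theta_r\in\R^d$ per input and outputs $\theta_r$, currently equal to $r$. Expert $j$ computes a scalar from a subvector $u_j$ of $k$ coordinates, and $\cH_j$ consists of all functions of $u_j$. Each coordinate is read by at most $D$ experts, and some expert has a nonzero Jacobian at some input.

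\begin{proposition}\label{prop:expert}
In this network, $2^{k-d}\le\gamma^2\le D\,2^{k-d}$. Hence $V\le D\,2^{k-d}\sigma^2$ for every feedback law with conditional mean in $\cH$. If the uniform input law is known, one unbiased estimator has MSE at most $D\,2^{k-d}\Delta^2_\BP$ for all these laws and all $n\ge1$.
\end{proposition}

The ratio $2^{k-d}$ in \cite{ztk} is obtained with noise that is independent across experts and has equal variance on pooled inputs, and with each of the $2^d$ inputs sampled. Proposition~\ref{prop:expert} needs none of these assumptions and loses at most the factor $D$.

\section{Discussion, Limitations, and Open Problems}

Uncertainty in the feedback is enough for an oracle to gain. A learned predictor with the same guarantee also needs Jacobians that disagree across samples the children cannot distinguish, and $V$ measures the resulting gain exactly.

The results have limits. Theorem~\ref{thm:lower} concerns unbiased estimators that rely only on the local model. For estimators that also use the rest of the graph and the forward law, Theorem~\ref{thm:global} gives the worst-case ratio, and the optimum at each separate law remains open. The limit in Theorem~\ref{thm:upper} comes with no uniform rate. Finally, Definition~\ref{def:est} solves a convex program with a $p\times p$ matrix per sample, which costs far more than a backward pass. Our claims concern sample efficiency only, and we report no experiments.

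\appendix
\begin{center}{\Large\bfseries Appendix}\end{center}

\section{Related Work}

\textbf{Synthetic Gradients.} Jaderberg et al.\ \cite{jaderberg} proposed synthetic gradients to decouple the updates of different layers. Weber et al.\ \cite{weber} developed conditional-mean critics for values and gradients on general stochastic graphs. Ciosek et al.\ \cite{ciosek} use predicted gradients as control variates under a compute budget. The closest work is \cite{ztk}, from which we take the model, condition $(B)$, the MSE criterion and the expert network. Lemma~\ref{lem:basic} restates their oracle calculation.

\textbf{TD versus MC.} Learned temporal-difference estimators are known to improve on Monte Carlo in Markov reward processes. Gr\"unew\"alder and Obermayer \cite{grunewalder} prove finite-sample optimality for acyclic processes, and Cheikhi and Russo \cite{cheikhi} compute the asymptotic gain. Mou and Qian \cite{mou} give finite-sample guarantees under incomplete coverage, and Pan and Sch\"olkopf \cite{pan} compare variances for phased updates. These results use the Markov property, under which the whole law of the future is determined by the state. Condition $(B)$ constrains only a mean, and Section~\ref{sec:motivation} shows that ordinary pooling can then fail.

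\textbf{Linear Models and Weighting.} Efficiency under conditional moment restrictions is classical \cite{chamberlain}, as are nearest-neighbor variance estimates \cite{robinson} and small pilot samples \cite{bickel}. That theory is asymptotic and does not require dominance over a baseline at each $n$. Our balance equations are a matrix form of calibration with bounded weights \cite{deville}. Minimizing variance under a norm bound also appears in robust regression \cite{krasker}, and LaMotte \cite{lamotte} characterizes admissibility among linear estimators. The duality in Lemma~\ref{lem:dual} is in the spirit of Elfving \cite{elfving}, and the use of Gaussian least favorable laws is standard \cite{radner}. The proof of Theorem~\ref{thm:lower} uses Halmos's polynomial argument \cite{halmos}, H\'ajek's projection \cite{hajek}, and the observation that unbiasedness forces linearity, from the discussion \cite{potscher,lei} of \cite{hansen}. The further steps here are that dominance over BP forces a contraction, and that this constraint gives an attainable bound at every law.

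\section{Proof of Lemma~\ref{lem:basic}}

Let $w\in\ch(v)$. Then $\ch(v)\subseteq\sib(w)$ and $v\in\ean(v)\subseteq\ean(w)$. Condition $(B)$ with $U=\{v\}\cup\ch(v)$ gives $\E[g_w\mid\omega]=\E[g_w\mid z_w]$. This proves membership in $\cP$. Multiplying by $M(\omega)$ shows that the oracle gradient is $a(\omega)$. The two MSE formulas follow from the law of total variance. \qed

\section{Proofs of Theorem~\ref{thm:upper} and Proposition~\ref{prop:robust}}\label{app:upper}

Let $\Pi$ be the orthogonal projector onto the subspace $\{\sum_{i\le n}b(\omega_i):b\in\cA\}$ of $\R^p$. Step 3 of Definition~\ref{def:est} gives $\hat\psi=\frac1n\Pi\sum_iK_ig_i$.

\textbf{Measurability.} Apply Gram--Schmidt to the countable spanning family. This shows that $\Pi$, and the projector onto $\{(b(\omega_i))_i:b\in\cA\}$, are Borel in the $\omega_i$. The balanced contractions are therefore the zeros, in a fixed compact set, of a function that is continuous in $(K_i)$ and Borel in the data. By the measurable maximum theorem \cite[Chapter 18]{ab}, an objective with these two properties has a Borel minimizer over such a nonempty set. We always choose one.

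\textbf{Decomposition.} Take any law with $\E\|g\|^2<\infty$ and any $b\in\cA$. Put $e=\frac1n\sum_iK_i(g_i-a(\omega_i))$. The full list $K_1,\dots,K_n$ is balanced, and $\Pi$ fixes $\sum_ib(\omega_i)$. Hence
\begin{equation}\label{eq:decomp}
\hat\psi=\psi_\orc+\Pi e+\frac1n\sum_i(\Pi K_i-I)(a-b)(\omega_i).
\end{equation}
Each $K_i$ is a function of $\omega_1,\dots,\omega_n$ and $y_1,\dots,y_{i-1}$. Conditionally on all the $\omega_j$, the summands of $e$ are thus martingale differences. So $\E[\Pi e\mid\omega_1,\dots,\omega_n]=0$ and
\[
n\E\|\Pi e\|^2\le n\E\|e\|^2=\frac1n\sum_i\E\tr\big(K_i\Sigma(\omega_i)K_i^\top\big)=:U_n\le\sigma^2 .
\]
Consequently
\begin{equation}\label{eq:risk}
\E\|\psi_\orc+\Pi e-\psi\|^2\le(\nu^2+U_n)/n .
\end{equation}

\textbf{The limit of $U_n$.} Stone's theorem \cite{stone} states the following. If $\omega$ is Euclidean and $\E|Y|^r<\infty$ with $r\ge1$, then $k$-nearest-neighbor regression from $m$ samples, evaluated at an independent $\omega$, converges to $\E[Y\mid\omega]$ in $L^r$ when $k\to\infty$ and $k/m\to0$. Apply it to the entries of $gg^\top$ with $r=1$ and to those of $g$ with $r=2$. This gives $\eta_m:=\E\|\hat\Sigma(\omega)-\Sigma(\omega)\|_*\to0$.

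If $\|K\|\le1$, then $|\tr(K(\hat\Sigma-\Sigma)K^\top)|\le\|\hat\Sigma-\Sigma\|_*$. Use this once for the chosen weights and once for the weights that are optimal for $\Sigma$. For $n\ge2$ we get
\[
U_n\le\frac mn\sigma^2+V_{n-m}+2\eta_m,
\]
so $\limsup_nU_n\le V$.

\textbf{Conclusion.} The last term of \eqref{eq:decomp} has $L^2$ norm at most $2(\E\|a-b\|^2)^{1/2}$. With \eqref{eq:risk}, this proves Proposition~\ref{prop:robust}.

For a law in $\cP$, take $b=a$, so that the last term vanishes. We obtain conditional unbiasedness, $\Delta^2(\hat\psi)\le\Delta^2_\BP$, and $\limsup_nn\Delta^2(\hat\psi)\le\nu^2+V$. Theorem~\ref{thm:lower}, whose proof does not use Theorem~\ref{thm:upper}, now applies to $\hat\psi$ and gives the matching lower bound. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Averaging $T$ over permutations of the samples preserves its mean and does not increase its MSE. So assume that $T$ is symmetric.

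Call a kernel $Q(\omega,dy)$ \emph{admissible with mean $h\in\cH$} if $Q(\omega)$ has a finite second moment and mean $h(\omega)$ for every $\omega\in\Omega$. Write the given law as $\mu\otimes Q$ with $Q$ admissible, by setting $Q(\omega)=\delta_{h(\omega)}$ on a null set. We fix this $Q$ and $h$. For every finitely supported $\mu'$ and admissible $Q'$, the law $\mu'\otimes Q'$ lies in $\cP$. Therefore $T$ is square-integrable under $\prod_iQ'(\omega_i)$ at \emph{every} tuple $\bm\omega=(\omega_1,\dots,\omega_n)$. Let $t_{Q'}(\bm\omega)$ be its mean.

\textbf{Step 1: conditional unbiasedness.} Let $Q'$ be admissible with mean $h'$. The symmetric function $t_{Q'}(\bm\omega)-\frac1n\sum_iM(\omega_i)h'(\omega_i)$ integrates to zero under $(\mu')^n$ for all finitely supported $\mu'$. On a fixed support, this integral is a homogeneous polynomial in the masses. It vanishes on the simplex, so all its coefficients vanish. The coefficients are positive multiples of the values of the function. Thus, at every $\bm\omega$,
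\begin{equation}\label{eq:cond}
t_{Q'}(\bm\omega)=\frac1n\sum_iM(\omega_i)h'(\omega_i).
\end{equation}

\textbf{Step 2: each sample enters linearly on average.} Fix $\bm\omega$. Let $\tau_i(y)$ be the integral of $T$ over $y_j\sim Q(\omega_j)$, $j\ne i$, with $y_i=y$ held fixed. Let $R$ be admissible with mean $h'$. Apply \eqref{eq:cond} to $(1-s)Q+sR$. The left side is a polynomial in $s$. Its coefficients are finite, because every mixed product of $Q$ and $R$ is dominated by $2^n$ times the product at $s=1/2$. Differentiating at $s=0$ gives
\begin{equation}\label{eq:deriv}
\sum_i\Big(\int\tau_i\,dR(\omega_i)-t_Q(\bm\omega)\Big)=\frac1n\sum_iM(\omega_i)(h'-h)(\omega_i).
\end{equation}
Since $R(\omega_i)$ can have an atom at any point, each $\tau_i(y)$ is finite.

Let $R$ agree with $Q$ except at $\omega_1$, where it is any finitely supported law with mean $h(\omega_1)$. In \eqref{eq:deriv}, terms with $\omega_i\ne\omega_1$ vanish. Terms with $\omega_i=\omega_1$ are equal by symmetry. So $f(u)=\tau_1(h(\omega_1)+u)-t_Q(\bm\omega)$ has mean zero under every finitely supported centered law. One- and two-point laws give $f(cu)=cf(u)$ for all real $c$. The uniform law on $u,u',-u-u'$ then gives additivity. Hence $f$ is linear, and
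\begin{equation}\label{eq:linear}
\tau_i(y)=t_Q(\bm\omega)+\tfrac1nL(\omega_i;\bm\omega_{-i})\big(y-h(\omega_i)\big)
\end{equation}
for a Borel $p\times q$ matrix function $L$ that is symmetric in its last $n-1$ arguments.

Now take $R(\omega)=\delta_{h(\omega)+h''(\omega)}$ in \eqref{eq:deriv}. This gives
\begin{equation}\label{eq:balance}
\sum_iL(\omega_i;\bm\omega_{-i})h''(\omega_i)=\sum_iM(\omega_i)h''(\omega_i)\qquad\text{for all }h''\in\cH .
\end{equation}

\textbf{Step 3: dominance forces a contraction.} For finitely supported $\mu'$, let $L_{\mu'}(\omega)=\int L(\omega;\cdot)\,d(\mu')^{n-1}$. We claim that
\begin{equation}\label{eq:contract}
\|L_{\mu'}(\omega)u\|\le\|M(\omega)u\|\qquad\text{for all }\omega\in\Omega,\ u\in\R^q .
\end{equation}
For $s\in(0,1)$ and $\lambda>0$, consider the law
\[
(1-s)\,\mu'\otimes Q+\tfrac s2\,\delta_{(\omega,\,h(\omega)+\lambda u)}+\tfrac s2\,\delta_{(\omega,\,h(\omega)-\lambda u)} .
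\]
Its conditional mean is still $h$, so it lies in $\cP$. With probability $ns(1-s)^{n-1}$, exactly one sample is drawn from the last two components. Given this event and the sign, \eqref{eq:linear} shows that $T$ has mean $c\pm\frac\lambda nL_{\mu'}(\omega)u$, where $c$ does not depend on the sign. Jensen's inequality and averaging over the sign give
\[
\Delta^2(T)\ge\frac{s(1-s)^{n-1}\lambda^2}{n}\|L_{\mu'}(\omega)u\|^2 .
\]
On the other hand, $n\Delta^2_\BP\le\E\|g\|^2=C+s\lambda^2\|M(\omega)u\|^2$, where $C$ does not depend on $\lambda$. Letting $\lambda\to\infty$ and then $s\to0$ proves \eqref{eq:contract}.

We also need a bound on $L$ itself. For $n\ge2$ and nonempty $S\subseteq\{2,\dots,n\}$, let $\mu_S$ be the empirical law of $(\omega_j)_{j\in S}$. Inclusion--exclusion and symmetry give
\[
L(\omega_1;\bm\omega_{-1})=\frac1{(n-1)!}\sum_{S\neq\varnothing}(-1)^{n-1-|S|}|S|^{n-1}L_{\mu_S}(\omega_1).
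\]
Hence $\|L(\omega_1;\bm\omega_{-1})u\|\le c_n\|M(\omega_1)u\|$ with $c_n=(2n)^n$. For $n=1$ this follows directly from \eqref{eq:contract}. Put $\kappa(\omega_1;\cdot)=L(\omega_1;\cdot)M(\omega_1)^+$. Then $L=\kappa M$ and $\|\kappa\|\le c_n$. By \eqref{eq:contract}, the average $\kappa_{\mu'}:=L_{\mu'}M^+$ has norm at most $1$.

\textbf{Step 4: comparison with $V$.} Draw $\omega_1,\dots,\omega_N$ independently from $\mu$, and let $\mu_N$ be their empirical law. The matrices $K_i=\kappa_{\mu_N}(\omega_i)$ are contractions. Integrating \eqref{eq:balance} against $\mu_N^n$ shows that they are balanced. By exchangeability,
\[
V_N\le\E\tr\big(K_1\Sigma(\omega_1)K_1^\top\big).
\]
The matrix $K_1$ is the average of $\kappa(\omega_1;\omega_{j_2},\dots,\omega_{j_n})$ over all index tuples in $\{1,\dots,N\}^{n-1}$. The fraction of tuples that repeat an index or contain $1$ is at most $n^2/N$. By convexity,
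\[
V_N\le W+\frac{n^2c_n^2\sigma^2}{N},\qquad
W:=\E\tr\big(\kappa(\omega_1;\omega_2,\dots,\omega_n)\,\Sigma(\omega_1)\,\kappa(\omega_1;\omega_2,\dots,\omega_n)^\top\big).
\]
Letting $N\to\infty$ gives $V\le W$.

\textbf{Step 5: the variance bound.} Work under $\mu\otimes Q$. By \eqref{eq:cond}, $\E[T\mid\bm\omega]=\psi_\orc$. Given $\bm\omega$, the $y_i$ are independent. The variables
\[
\tau_i(y_i)-\psi_\orc=\tfrac1n\kappa(\omega_i;\bm\omega_{-i})\big(g_i-a(\omega_i)\big)
\]
are therefore the projections of $T-\psi_\orc$ onto mutually orthogonal subspaces. Bessel's inequality gives $\E\|T-\psi_\orc\|^2\ge W/n$. Hence $\Delta^2(T)\ge(\nu^2+W)/n\ge(\nu^2+V)/n$. \qed

\section{Proof of Theorem~\ref{thm:condition}}

Say that a bounded matrix function $K$ \emph{preserves} $\cA$ if $\E[Kb]=\E b$ for all $b\in\cA$. Equivalently, $\E\tr(KG)=\E\tr G$ for all $G\in\cA^p$, as one sees by taking $G$ with a single nonzero column.

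\begin{lemma}\label{lem:dual}
On any probability space, and for any linear space $\cA$ of integrable functions, $\gamma$ is the minimum of $\sup_\omega\|K(\omega)\|$ over all $K$ that preserve $\cA$.
\end{lemma}

\begin{proof}
If $K$ preserves $\cA$, then $\E\tr G=\E\tr(KG)\le\sup\|K\|\cdot\E\|G\|_*$, so $\gamma\le\sup\|K\|$. Conversely, the functional $G\mapsto\E\tr G$ has norm $\gamma$ on $\cA^p$ with respect to $\E\|G\|_*$. Extend it by Hahn--Banach to all integrable matrix functions. The dual norm is the essential supremum of the operator norm. So the extension is $G\mapsto\E\tr(KG)$ for some $K$ with $\|K\|\le\gamma$ everywhere, after a change on a null set.
\end{proof}

\textbf{Part (a).} Let $V^*$ denote the infimum. Given optimal weights for $V_n$, set $K(\omega)=\frac1n\sum_i\E[K_i\mid\omega_i=\omega]$. This is a contraction that preserves $\cA$, and Jensen's inequality gives $\E\tr(K\Sigma K^\top)\le V_n$. Hence $V^*\le V$.

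Conversely, let $K$ be a contraction that preserves $\cA$. We correct it so that it is exactly balanced on a sample. Let $f(\omega)$ stack the vectors $(K(\omega)-I)b(\omega)$ as $b$ runs over a basis of $\cA$. Then $\E f=0$. With $f_i=f(\omega_i)$, define
\[
B_n=\frac1n\sum_i\frac{f_if_i^\top}{1+\|f_i\|},\qquad
d_n=B_n^+\frac1n\sum_if_i,\qquad
t_i=\frac{1-d_n^\top f_i/(1+\|f_i\|)}{1+\|d_n\|}.
\]
The range of $B_n$ is the span of the $f_i$, so $\sum_it_if_i=0$. Almost surely, all $f_i$ lie in the span of the support of $f$, and $B_n$ converges to a matrix that is positive definite on this span. Since $\frac1n\sum_if_i\to0$, we get $d_n\to0$. Thus $t_i\in[0,1]$ for large $n$, and $\min_it_i\to1$.

The matrices $(1-t_i)I+t_iK(\omega_i)$ are then balanced contractions. Their objective in Definition~\ref{def:V} tends almost surely to $\E\tr(K\Sigma K^\top)$. The sample minimum is bounded by $\frac1n\sum_i\tr\Sigma(\omega_i)$, which is uniformly integrable. Taking expectations gives $V\le\E\tr(K\Sigma K^\top)$, and so $V\le V^*$.

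\textbf{Part (b).} Lemma~\ref{lem:dual} and part (a) give $V\le\gamma^2\sigma^2$. For sharpness, take $G=MH\in\cA^p$ with $\E\|G\|_*>0$, where the columns of $H$ lie in $\cH$. For $\delta>0$, put $S=(G^\top G+\delta^2I)^{1/2}$. Computing with singular values gives
\begin{equation}\label{eq:S}
\tr(GS^{-1}G^\top)\le\|G\|_*,\qquad \tr S\le\|G\|_*+p\delta .
\end{equation}
Let $y=HS^{-1/2}\zeta$, with $\zeta$ an independent standard Gaussian vector. This law is in $\cP$ and has $\Sigma=GS^{-1}G^\top$, so $0<\sigma^2\le\E\|G\|_*$. If $K$ preserves $\cA$, Cauchy--Schwarz gives
\[
(\E\tr G)^2=\big(\E\tr(KGS^{-1/2}S^{1/2})\big)^2\le\E\tr(K\Sigma K^\top)\;\E\tr S .
\]
By (a), $V/\sigma^2\ge(\E\tr G)^2/\big((\E\|G\|_*+p\delta)\,\E\|G\|_*\big)$. Let $\delta\to0$ and take the supremum over $G$.

\textbf{Part (c).} By the singular value decomposition, $\|G\|_*-\tr G\ge0$, with equality exactly when $G$ is symmetric and positive semidefinite. The almost surely zero elements of $\cA^p$ form a finite-dimensional space. Almost surely they all vanish at every sample point, so we may work in a complement of this space. If the complement is trivial, then $\gamma=0$, the weights $K_i=0$ are almost surely balanced, and the claim is immediate. Otherwise let $\mathcal S$ be its unit sphere in any norm. Under $(C)$, we have $\E(\|G\|_*-\tr G)>0$ on the compact set $\mathcal S$. Hence $\gamma<1$.

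The function $\|G(\omega)\|_*-\tr G(\omega)$ is Lipschitz in $G$ with an integrable constant, so the law of large numbers holds uniformly on $\mathcal S$. There is thus an $n_0$ for which the event
\[
\mathcal E=\Big\{\min_{G\in\mathcal S}\sum_{i=2}^{n_0}\big(\|G(\omega_i)\|_*-\tr G(\omega_i)\big)>0\Big\}
\]
has positive probability. Let $\hat\gamma_n\le1$ be the least value of $\max_i\|K_i\|$ over balanced contractions. By Lemma~\ref{lem:dual}, applied to the uniform law on the sample indices, it is the coherence of the sample. So $\hat\gamma_n<1$ on $\mathcal E$ for all $n\ge n_0$.

These weights depend only on the $\omega_i$, so \eqref{eq:decomp} and \eqref{eq:risk} apply to $\hat\psi'$. It is unbiased, and by exchangeability
\[
\Delta^2_\BP-\Delta^2(\hat\psi')\ge\frac1n\E\big[(1-\hat\gamma_n^2)\tr\Sigma(\omega_1)\big]\ge0 .
\]
Since $\mathcal E$ is independent of $\omega_1$, the expectation is positive when $\sigma^2>0$ and $n\ge n_0$.

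\textbf{Part (d).} Let $G=MH$ violate $(C)$, and take $y=H\zeta$. Then $\nu^2=0$, $\Sigma=GG^\top$ and $\sigma^2>0$. Let $K$ be a contraction that preserves $\cA$. In an orthonormal eigenbasis of $G(\omega)$,
\[
\tr((I-K)G)=\sum_j\lambda_j(1-u_j^\top Ku_j)\ge0 .
\]
This quantity has mean zero. So almost surely $Ku_j=u_j$ whenever $\lambda_j>0$, that is, $KG=G$. Part (a) now gives $V=\sigma^2$. \qed

\section{Proof of Theorem~\ref{thm:global}}

Every gradient is linear in the terminal feedback, with coefficients that are functions of $\bar\omega$. Every variable conditioned on in $(B)$ is also a function of $\bar\omega$. So a feedback law with the required moments is in $\cF$ exactly when its conditional mean given $\bar\omega$, used as a deterministic feedback, is in $\cF$. These deterministic feedbacks form a linear space $\bar\cH$. If $\bar M(\bar\omega)$ maps the terminal feedback to $g$, then $\bar\cA=\bar M\bar\cH$, which is also a linear space.

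\textbf{Part (a).} By Lemma~\ref{lem:dual}, some $K$ with $\|K\|\le\bar\gamma\le1$ preserves $\bar\cA$. Then $\E[Kg]=\psi$ throughout $\cF$, and
\begin{equation}\label{eq:known}
n\Delta^2(T)=\E\|Kg\|^2-\|\psi\|^2\le\bar\gamma^2\big(\E\|g\|^2-\|\psi\|^2\big)=\bar\gamma^2\,n\Delta^2_\BP .
\end{equation}

\textbf{Part (b).} We may assume $\bar\gamma>0$. Take $G=\bar MH\in\bar\cA^p$ with $\E\|G\|_*>0$, where the columns of $H$ lie in $\bar\cH$. Define $S$ as in \eqref{eq:S}, and put $\Gamma=\E G$. For $t\in\R^p$, let the terminal feedback be $H(t+S^{-1/2}\zeta)$. Its conditional mean is $Ht\in\bar\cH$ and $S^{-1/2}$ is bounded, so this law is in $\cF$. Its target is $\psi=\Gamma t$.

Give $t$ the prior $\mathcal N(0,n^{-1/2}I)$, and reveal $t+S(\bar\omega_i)^{-1/2}\zeta_i$ for each $i$. This can only lower the Bayes risk. The posterior of $t$ is Gaussian with precision $\Lambda=\sqrt n\,I+\sum_iS(\bar\omega_i)$. By Cauchy--Schwarz and \eqref{eq:S}, the prior average of $\Delta^2(T_n)$ is at least
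\[
\E\tr(\Gamma\Lambda^{-1}\Gamma^\top)\ge\frac{(\tr\Gamma)^2}{\E\tr\Lambda}
\ge\frac{(\E\tr G)^2}{p\sqrt n+n(\E\|G\|_*+p\delta)} .
\]
Again by \eqref{eq:S}, the prior average of $n\Delta^2_\BP$ is at most $n^{-1/2}\E\tr(GG^\top)+\E\|G\|_*$. Therefore
\[
\liminf_nr_n\ge\frac{(\E\tr G)^2}{(\E\|G\|_*+p\delta)\,\E\|G\|_*}.
\]
Let $\delta\to0$ and take the supremum over $G$ to get $\liminf_nr_n\ge\bar\gamma^2$. The argument applies equally along any subsequence of sample sizes.

Finally, suppose an unbiased estimator has ratio $r$ at one sample size $n$. The average of $j$ independent copies has ratio $r$ at sample size $jn$. Letting $j\to\infty$ gives $r\ge\bar\gamma^2$. \qed

\section{Proofs of Propositions~\ref{prop:mlp} and~\ref{prop:expert}}

\textbf{Proposition~\ref{prop:mlp}.} Let $W$ be the weight matrix of the first layer, and let $\xi$ collect the auxiliary noise of the children. We have $J_v^\theta=\phi'(w_v^\top x+c_v)\binom x1$, and each child's observation is a function of $(Wx,\xi)$. So every $G\in\cA^p$ has the form $\binom x1\ell^\top$, where $\ell$ is a function of $(Wx,\xi)$. If $G$ is symmetric and nonzero, then $\binom x1$ is parallel to $\ell$, and this determines $x$ from $(Wx,\xi)$. Given $(Wx,\xi)$, however, $x$ has a density on an affine subspace of positive dimension. This event thus has probability zero, which proves $(C)$. \qed

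\medskip
\textbf{Proposition~\ref{prop:expert}.} Identify the parameter space with $\R^{2^d}\otimes\R^d$. The elements of $\cA$ are
\[
b(r)=e_r\otimes\sum_jJ^j(u_j)h_j(u_j)=\sum_{c=1}^db_c(r)\,e_r\otimes e_c ,
\]
where the Jacobian $J^j(u_j)\in\R^d$ is supported on the coordinates read by expert $j$. Each $b_c$ is a sum of at most $D$ functions of $k$ coordinates. It therefore lies in the span of a fixed set of at most $D2^k$ Walsh characters. Let $\Pi_c$ be the orthogonal projector onto this span in $\R^{2^d}$. Characters take the values $\pm1$, so $\|\Pi_ce_r\|^2\le D2^{k-d}$.

Define $K(r)(e_{r'}\otimes e_c)=\mathbf 1\{r'=r\}\,(\Pi_ce_r)\otimes e_c$. The images for different $c$ are orthogonal, so $\|K(r)\|^2\le D2^{k-d}$. Also
\[
\E[Kb]=2^{-d}\sum_c(\Pi_cb_c)\otimes e_c=\E b .
\]
Lemma~\ref{lem:dual} gives $\gamma^2\le D2^{k-d}$.

For the lower bound, choose $j$ and $u$ with $J^j(u)\ne0$, and let $b(r)=\mathbf 1\{u_j=u\}\,e_r\otimes J^j(u)$. The matrix function $G=b\,(\E b)^\top$ lies in $\cA^p$. It gives $\gamma\ge\|\E b\|/\E\|b\|=2^{(k-d)/2}$.

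The bound on $V$ follows from Theorem~\ref{thm:condition}(b). The last claim follows from the calculation \eqref{eq:known}, with the $K$ that Lemma~\ref{lem:dual} provides for $\cA$. \qed

\end{document}
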